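# The Price of Adversarial Robustness in Overcomplete Unfolding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding networks for compressed sensing can learn an overcomplete sparsifying transform. Kouni (2025) observed that one such network, ADMM-DAD, withstands attacks better as the number of rows of this transform grows, and asked for a theory of the effect. We determine how far it can go for networks with vanishing clean error on a union of $J$ subspaces of $\mathbb R^n$. Polynomially many rows always bring the amplification of attacks within a factor $J+3$ of the minimax value, and enough rows bring this factor arbitrarily close to $1$. Our main result is a lower bound between these two regimes. We construct models on which the factor stays at $J/\mathrm{poly}(n)$ until the transform has $2^{\Omega(m^{1/4})}$ rows, where $m$ is the number of measurements. Accuracy then has polynomial cost and robustness has exponential cost, although an elementary decoder achieves both in polynomial time. An exponential bound also holds for the generalized LASSO with arbitrary tuning and conditioning.

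## 1 Introduction

A deep unfolding network (DUN) runs an iterative solver for $L$ steps and treats its matrices as trainable parameters. In compressed sensing (CS), one reconstructs $x\in\mathbb R^n$ from $y=Ax+\delta\in\mathbb R^m$, where $m<n$. A standard starting point is the generalized LASSO
$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\|Wx\|_1. \tag{$*$}$$
ADMM-DAD [1] unfolds ADMM for this problem and learns an overcomplete sparsifier $W\in\mathbb R^{N\times n}$.

Kouni [2] gives an adversarial generalization bound for ADMM-DAD containing the factor $\sqrt{Nn/s}$, where $s$ is the sample size. The experiments there show that increasing $N$ lowers the adversarial test error. The paper leaves open how the *robustness gap*, the difference between adversarial and clean error, depends on the overparameterization.

**Our contributions in context.** We study the following question:
$$\textit{How small can overcompleteness make the robustness gap, and at what size?}\tag{$\star$}$$

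- On every finite union of subspaces that can be stably recovered, a sufficiently overcomplete ADMM-DAD attains the minimax amplification of attacks up to a factor $1+\gamma$, for any $\gamma>0$. One sparsifier serves all attack levels. With polynomially many rows, the factor is at most $J+3$.
- We show that the latter factor is essentially optimal at every subexponential size.

  > **Theorem (cf. Theorem 1).** There are unions of $J=\mathrm{poly}(n)$ subspaces on which the best decoder amplifies attacks by $O(1)$, while every accurate ADMM-DAD with $N\le 2^{cm^{1/4}}$ amplifies them by $J/n^{7}$. The degree of the polynomial $J$ is arbitrary.

- For infinitely deep networks, we obtain an exponential lower bound with no assumption on clean accuracy, on $\lambda$, or on the conditioning of $W$.

Thus the effect observed in [2] continues all the way to optimal robustness. The size at which it appears, however, can make the bound of [2] vacuous for every polynomial sample size.

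## 2 Related work

**Analysis operators in CS.** Guarantees for $(*)$ and its constrained variants usually start from a given $W$ and random measurements [3, 4]. Optimal convex regularizers for a signal model are studied in [5], and the norms that learned architectures can represent in [6]. The limits of unrestricted decoders are described in [7].

**Lower bounds for the generalized LASSO.** The closest results are those of Kelner, Koehler, Meka and Rohatgi [8, 9]. They rule out exact sparse recovery on certain random designs when $W$ is chosen before the design is drawn. Our $W$ may depend on both $A$ and the signal model, and exact recovery is easy in our examples. To our knowledge, no earlier result separates the size of $W$ needed for robustness from the size needed for recovery by an exponential factor.

**Size and robustness.** Bubeck and Sellke [10] show that Lipschitz interpolation of noisy labels costs an extra factor of the dimension. Li et al. [11] obtain exponential costs for robust classification by counting labelings of exponentially many points. Our models have polynomial-size descriptions and efficient robust decoders, so the proof has to use the architecture. It adapts the Nisan–Szegedy argument for the approximate degree of OR [12].

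## 3 Background and problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal S_\tau$ for soft thresholding, and $c,C$ for positive absolute constants. We set $\operatorname{sign}0=0$, $d=n-m$ and $R(x)=\|Wx\|_1$. For $\lambda>0$, problem $(*)$ is denoted by $(P_\lambda)$. Problem $(P_0)$ minimizes $R(x)$ subject to $Ax=y$. A *solution map* assigns one minimizer to each $y$, with arbitrary tie-breaking.

**The network.** Let $\tau=\lambda/\rho$ and $z^0=v^0=0$. ADMM-DAD computes
$$\begin{aligned}
x^{l+1}&=(A^TA+\rho W^TW)^{-1}\big(A^Ty+\rho W^T(z^l-v^l)\big),\\
z^{l+1}&=\mathcal S_\tau(Wx^{l+1}+v^l),\qquad v^{l+1}=v^l+Wx^{l+1}-z^{l+1},
\end{aligned}$$
and its $L$-layer decoder is $h(y)=x^{L+1}$.

Fix any threshold $\tau>0$ and frame bounds $0<\alpha\le\beta$. Let $\mathcal F_N$ be the set of $W\in\mathbb R^{N\times n}$ with $\alpha I\preceq W^TW\preceq\beta I$. The class $\mathcal H_N$ contains the decoders with $W\in\mathcal F_N$, any depth $L\ge1$, any $\lambda>0$, and $\rho=\lambda/\tau$.

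**Assumptions.** **(a)** The rows of $A$ are orthonormal. After a rotation, $A=[I\,|\,0]$. We then write signals as $(y,t)$ and the rows of $W$ as $w_j=(a_j,b_j)\in\mathbb R^m\times\mathbb R^d$. **(b)** Signals belong to a *model* $\Sigma=U_1\cup\dots\cup U_J$, where the $U_i$ are subspaces with $0<\dim U_i<m$ and
$$\Gamma_*:=\sup_{x\ne x'\in\Sigma}\frac{\|x-x'\|}{\|A(x-x')\|}<\infty .$$

**Adversarial error and robustness gap.** Define
$$\mathcal E_\varepsilon(h)=\sup_{x\in\Sigma,\ \|x\|\le1}\ \sup_{\|\delta\|\le\varepsilon}\|h(Ax+\delta)-x\|.$$
Its square is the adversarial true error of [2], with the exact inner maximum, maximized over distributions on the unit ball of $\Sigma$. The clean error is $\mathcal E_0(h)$. We measure the robustness gap of accurate networks by
$$\Gamma_\varepsilon(N)=\lim_{\eta\downarrow0}\ \inf\Big\{\frac{\mathcal E_\varepsilon(h)}{\varepsilon}:\ h\in\mathcal H_N,\ \mathcal E_0(h)\le\eta\Big\},\qquad\inf\emptyset=\infty .$$
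The sparsifier, the depth and $\lambda$ may all be adapted to $A$, $\Sigma$ and $\varepsilon$.

No decoder has a ratio below $\Gamma_*$ as $\varepsilon\to0$. To see this, scale a pair $x,x'$ so that $\|A(x-x')\|=2\varepsilon$, and move both measurements to their midpoint. On the other hand, solving least squares on each $U_i$ and keeping the best fit gives a ratio of at most $2\Gamma_*$.

## 4 Main results

Our answer to $(\star)$ consists of a lower bound on a particular model and upper bounds on all models. Proofs are in Appendices A–C.

> **Theorem 1 (Robustness gap of ADMM-DAD).** Let $n>m\ge C$, and let $K$ be an integer with $n^6\le K\le2^{cm^{1/4}}$. For every $A$ with orthonormal rows there is a model $\Sigma_1$, with $J\le n^2K$ and $\Gamma_*\le24$, such that for all $0<\varepsilon\le1/K$:
>
> (i) $\Gamma_\varepsilon(N)\le n^3K$ if $N\ge K^C$;
>
> (ii) $\Gamma_\varepsilon(N)\ge n^{-5}K$ if $N\le(\alpha/\beta)^2\,2^{cm^{1/4}}$;
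>
> (iii) $\Gamma_\varepsilon(N)\le25$ if $N\ge N_0$, where $N_0$ does not depend on $\varepsilon$.

**Corollary 2 (Growth rate).** Fix $\alpha,\beta$ and an integer $a\ge6$. Take $m=\lfloor n/4\rfloor$ and $K=n^a$. For large $n$ and every $\varepsilon\le n^{-a}$,
$$n^{a-5}\le\Gamma_\varepsilon(N)\le n^{a+3}\qquad\text{throughout}\qquad n^{Ca}\le N\le2^{cn^{1/4}}.$$

As $L\to\infty$, ADMM-DAD converges to a solution map of $(P_\lambda)$. In that limit, sacrificing clean accuracy or conditioning does not remove the obstruction.

> **Theorem 3 (Arbitrary tuning and conditioning).** Under the hypotheses of Theorem 1, there is a model $\Sigma_2$, with $J\le n^2K^2$ and $\Gamma_*\le24$, for which the following holds. Let $W$ be any injective matrix with $N\le2^{cm^{1/4}}$ rows. For each $\varepsilon>0$, let $h_\varepsilon$ be a solution map of $(P_\lambda)$ for any $\lambda=\lambda(\varepsilon)\ge0$. Then
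> $$\liminf_{\varepsilon\to0}\ \mathcal E_\varepsilon(h_\varepsilon)/\varepsilon\ \ge\ n^{-5}K.$$

> **Theorem 4 (What overcompleteness achieves).** For every model and each choice below, there is $W$ with $W^TW=\beta I$ such that all solutions $\hat x$ of $(P_0)$ satisfy
> $$\|\hat x-x\|\le\Gamma\|y-Ax\|\qquad(x\in\Sigma,\ y\in\mathbb R^m).\tag{1}$$
> (a) $\Gamma=(J+3)\Gamma_*$, with $N\le(2nJ\Gamma_*)^C$.
>
> (b) Any $\Gamma>\Gamma_*$, with some finite $N$.
>
> In both cases, $\Gamma_\varepsilon(N')\le\Gamma$ for all $\varepsilon>0$ and $N'\ge N$.

**Significance of Theorems 1, 3 and 4.** Theorem 4(b) identifies the exact limit of the improvement available from overcompleteness. For example, it applies to $k$-sparse signals whenever every $2k$ columns of $A$ are independent. Theorem 1 shows that the gap can remain on a plateau over an exponentially long range of $N$. On $\Sigma_1$ with fixed $\alpha,\beta$, accurate networks below the plateau need $s\ge2^{\Omega(m^{1/4})}$ samples before $\sqrt{Nn/s}$ becomes small.

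**The route to Theorem 1.** We first pass between finite networks and $(P_0)$.

**Proposition 5 (Limits of networks).** Let $h_k\in\mathcal H_N$ have parameters $W_k\to W$, $\lambda_k$ and $L_k$.

(a) Suppose $L_k\to\infty$, $\lambda_k\to0$ and $y_k\to y$. Then $h_k(y_k)$ is bounded, and its cluster points solve $(P_0)$ for $W$ and $y$.

(b) If $\Sigma$ spans $\mathbb R^n$ and $\mathcal E_0(h_k)\to0$, then $L_k\to\infty$ and $\lambda_k\to0$.

Next we build a model with one hidden coordinate. The rows, the columns and the diagonals $\{i+j=\text{const}\}$ form three classes of lines in $\mathbb Z_q^2$. Each class partitions $\mathbb Z_q^2$, and lines from different classes intersect. Let $\phi_1,\phi_2,\phi_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. For a line $B$ in class $\nu$, put
$$U_B=\big\{(\xi,z,t)\in\mathbb R^2\times\mathbb R^{q\times q}\times\mathbb R:\ t=\langle\phi_\nu,\xi\rangle,\ \ z_e=t\text{ for all }e\in B\big\}.$$
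Let $\Sigma_0$ be the union of these $3q$ subspaces. Any two points of $\Sigma_0$ satisfy
$$|t-t'|\le\|(\xi,z)-(\xi',z')\|.\tag{2}$$
Within one class this follows by comparing $\xi$ and $\xi'$. Across classes it follows by comparing $z$ and $z'$ where the two lines meet.

> **Proposition 6 (Threshold sums cannot vanish on $\Sigma_0$).** Let $q\ge C$. For $j\le N$, let $w_j\in\mathbb R^{q^2+3}$ have last coordinate $b_j$, and let $\theta_j$ be a symmetric log-concave random variable, possibly zero. Suppose $\|w_j\|\le\Omega_j$ and $|\theta_j|\le\Omega_j$, where $\Omega_j>0$. Set
> $$F(x)=\sum_jb_j\,\mathbb E\operatorname{sign}\big(\langle w_j,x\rangle+\theta_j\big),$$
> and assume $|F(x)|\le H$ for all $x\in\Sigma_0$ with $\|x\|\le3q^2$.
>
> (a) We have $\sum_jb_j^2/\Omega_j\le Cq\big(H+2^{-c\sqrt q}\sum_j|b_j|\big)$.
>
> (b) If all $\theta_j=0$ and $N\le2^{c\sqrt q}$, then $\sum_jb_j^2/\Omega_j\le CqH$.

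**Why does Proposition 6 matter?** With $\theta_j=0$, the function $F$ is the derivative of $R$ in the hidden direction. Membership in $\Sigma_0$ involves an OR over $q$ lines, which a small sum of threshold functions cannot detect. If $F$ is small on $\Sigma_0$, it is therefore also small on average at three different values of $t$ over the same observations. Since $F$ is monotone in $t$, the regularizer must be nearly flat in that direction.

Exact recovery escapes this obstruction by placing kinks of $R$ on the model. We add many directions to the model, so that along one of them the kinks are too weak to survive an attack. Set
$$q=\lfloor\sqrt m/20\rfloor,\qquad \zeta=\frac{n\log K}{K},$$
and split the $m$ observed coordinates into two halves.

**Lemma 7 (The hard models).** There are isometries $E_1,\dots,E_d$ from $\mathbb R^{q^2+2}$ into the first half, and vectors $\ell_1,\dots,\ell_K\in\mathbb R^n$, with these properties.

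(a) $\|E_i^TE_{i'}\|\le1/2$ for $i\ne i'$.

(b) $\|\ell_k\|\le2$, and the second-half components of any four $\ell_k$ form a matrix with least singular value at least $1/2$.

(c) For every unit $w$ and $\theta\ge0$, the fraction of $k$ with $|\langle w,\ell_k\rangle|\le\theta$ is at most $C(\theta\sqrt n+\zeta)$.

Moreover, with $\iota_i(\xi,z,t)=(E_i(\xi,z),te_i)\in\mathbb R^m\times\mathbb R^d$, the models
$$\Sigma_1=\bigcup_{i,k}\big(\iota_i\Sigma_0+\mathbb R\ell_k\big),\qquad\Sigma_2=\bigcup_{i,k,k'}\big(\iota_i\Sigma_0+\mathbb R\ell_k+\mathbb R\ell_{k'}\big)$$
span $\mathbb R^n$ and have $\Gamma_*\le24$. They consist of at most $n^2K$ and $n^2K^2$ subspaces, respectively.

## 5 Conclusion and future work

Overcompleteness can make ADMM-DAD minimax robust on every stably recoverable finite union of subspaces. The number of rows this requires can be exponential even when accuracy requires only polynomially many.

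Several questions remain open. Theorem 1 concerns vanishing clean error, while Theorem 3 concerns infinite depth with $W$ fixed as $\varepsilon\to0$. Neither covers early-stopped networks whose clean error is comparable to $\varepsilon$. Our attacks are worst-case, and we do not claim that FGSM finds them. Finally, we have no explicit bound on $N_0$, and the exponent $1/4$ may be improvable.

## References

[1] V. Kouni, G. Paraskevopoulos, H. Rauhut, G. Alexandropoulos. ADMM-DAD net: a deep unfolding network for analysis compressed sensing. arXiv:2110.06986.

[2] V. Kouni. Adversarial generalization of unfolding (model-based) networks. NeurIPS 2025, arXiv:2509.15370.

[3] E. Candès, Y. Eldar, D. Needell, P. Randall. Compressed sensing with coherent and redundant dictionaries. arXiv:1005.2613.

[4] M. Kabanava, H. Rauhut. Analysis $\ell_1$-recovery with frames and Gaussian measurements. arXiv:1306.1356.

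[5] Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[6] M. Unser, S. Ducotterd. Universal architectures for the learning of polyhedral norms and convex regularizers. arXiv:2503.19190.

[7] A. Bourrier, M. Davies, T. Peleg, P. Pérez, R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. IEEE Trans. Inf. Theory, 2014.

[8] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

[9] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

[10] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.

[11] B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. arXiv:2205.13863.

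[12] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.

[13] B. He, X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math., 2015.

[14] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.

[15] B. Rubin. Inversion and characterization of the hemispherical transform. J. Anal. Math., 1999.

[16] O. Mangasarian, T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control Optim., 1987.

[17] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.

## Appendix A. From ADMM-DAD to its optimization problem

We prove Proposition 5 through the standard convergence argument for ADMM (cf. [13]), keeping the constants independent of $\lambda$.

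Let $r^l=z^l+v^l$. Then $z^l=\mathcal S_\tau(r^l)$ and $v^l\in\tau\,\partial\|\cdot\|_1(z^l)$. With $M=\rho W(A^TA+\rho W^TW)^{-1}W^T$, the iteration becomes
$$r^{l+1}=\tfrac12r^l+\tfrac12(2M-I)\big(2\mathcal S_\tau(r^l)-r^l\big)+(I-M)WA^Ty.\tag{3}$$
Since $0\preceq M\preceq I$, this map is firmly nonexpansive.

Let $x^*$ minimize $Q_\lambda(x)=\|Ax-y\|^2/(2\lambda)+R(x)$. Its optimality condition gives a fixed point $r^*=Wx^*+v^*$ with $\|v^*\|_\infty\le\tau$. Because $R(x^*)\le R(A^Ty)$, we have $\|r^*\|\le\sqrt N(\sqrt\beta\|y\|+\tau)$. Firm nonexpansiveness gives $\|r^{L+1}-r^*\|\le\|r^*\|$, and it shows that
$$\Delta:=r^{L+1}-r^L=Wh(y)-z^L$$
has norm at most $\|r^*\|/\sqrt L$.

The last update says that $A^T(Ah(y)-y)/\lambda=-W^T(v^L+\Delta)/\tau$. Add the convexity inequalities for the quadratic term at $h(y)$ and for $\|\cdot\|_1$ at $z^L$. This gives
$$Q_\lambda(h(y))-Q_\lambda(x^*)\le\|\Delta\|\Big(2\sqrt N+\frac{\|W(x^*-h(y))\|}\tau\Big)\le\frac{\|r^*\|}{\sqrt L}\Big(4\sqrt N+\frac{\|r^*\|}\tau\Big),\tag{4}$$
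where the second step uses $Wh(y)=r^{L+1}-v^L$.

*Part (a).* Take any $x'$ with $Ax'=y$, and compare with $x'+A^T(y_k-y)$. By (4),
$$\frac{\|Ah_k(y_k)-y_k\|^2}{2\lambda_k}+\|W_kh_k(y_k)\|_1\le R(x')+o(1).$$
The outputs are therefore bounded. Their cluster points $\hat x$ satisfy $A\hat x=y$ and $R(\hat x)\le R(x')$.

*Part (b).* By (3), $\|r^l\|\le l\sqrt\beta\|y\|$. For $\|y\|\le\tau/(L\sqrt\beta)$, all of $z^1,\dots,z^L$ vanish, so $h$ agrees with a linear map on that ball.

Fix $x_1,\dots,x_n\in\Sigma$ whose sum is a nonzero element of $\ker A$. Scale them by $c_0/L$, where $c_0>0$ is small enough to place them in this ball and in the unit ball. Their reconstructions sum to zero, so $\mathcal E_0(h)\ge c_0\|\sum_ix_i\|/(nL)$. Hence $L_k\to\infty$.

Now suppose $\lambda_k\ge\lambda_0>0$ along a subsequence, and take a unit $x\in\Sigma$. Since $h_k(Ax)\to x$, comparison with $(1-u)x$ in (4) yields
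$$R(x)\le u^2/(2\lambda_0)+(1-u)R(x).$$
This fails for small $u>0$. ∎

## Appendix B. Auxiliary theorems

Besides Brouwer's theorem, Kirszbraun's extension theorem and standard Gaussian concentration, we use the following facts.

**(F1)** (Markov.) A real polynomial $P$ of degree $D$ satisfies $\max|P'|\le8D^2\max|P|$ on $[0,1/4]$.

**(F2)** [14] For $0<\epsilon<1/2$ there is a matrix $V$ with at most $Cn\epsilon^{-3}$ rows such that $\big|\|Vx\|_1-\|x\|\big|\le\epsilon\|x\|$ on $\mathbb R^n$.

**(F3)** [15] On a sphere, the transform $\psi\mapsto\int\operatorname{sign}\langle a,\cdot\rangle\,\psi(a)\,da$ multiplies each odd spherical harmonic by a nonzero constant. Images of continuous functions are therefore uniformly dense among odd continuous functions.

**(F4)** [16] The solution set of a solvable linear program is Lipschitz, in Hausdorff distance, as a function of its right-hand side.

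**(F5)** [17] Given $K\ge2$ independent samples and a class of VC dimension $V\ge1$, with probability at least $0.9$ every set in the class has empirical frequency at most twice its probability plus $CV\log K/K$.

The next lemma is a form of the argument in [12].

**Lemma B.1 (Extrapolation).** Let $q\ge32$ and $D=\lfloor\sqrt{q/32}\rfloor$. Suppose $f:2^{[q]}\to\mathbb R$ satisfies $|f(S)|\le H$ for $S\ne\emptyset$, and that
$$P_f(p)=\sum_Sp^{|S|}(1-p)^{q-|S|}f(S)$$
is bounded by $\Lambda$ on the complex disk $|p|\le1/2$. Then $|f(\emptyset)|\le9(H+2^{-D}\Lambda)$.

*Proof.* Let $P$ be the degree-$D$ Taylor polynomial of $P_f$ at $0$, and put $E=H+2^{-D}\Lambda$. Cauchy's estimates give $|P-P_f|\le2^{-D}\Lambda$ on $[0,1/4]$. Thus $|P(p)-(1-p)^qf(\emptyset)|\le E$ on this interval. By (F1),
$$\tfrac12|f(\emptyset)|-2E\le|P(0)-P(1/q)|\le\tfrac14\big(|f(\emptyset)|+E\big).\qquad∎$$

**Lemma B.2 (Complex Gaussian mixtures).** For $i\le q$, let $\gamma_i=\mathcal N(m_i,\sigma_i^2)$ with $|m_i|\le\sigma_i/\sqrt q$. For complex $|p|\le1/2$, the convolution of the measures $\pi_i=p\delta_0+(1-p)\gamma_i$ has total variation at most $Cq$.

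*Proof.* Fix a frequency $\omega$, and put $u=\sigma_i|\omega|$ and $r=e^{-u^2/2}$. Since $1-r\ge ru^2/2$,
$$|\hat\pi_i(\omega)|\le r+\tfrac12\Big(1-r+\frac{ru}{\sqrt q}\Big)\le1+r\Big(\frac u{2\sqrt q}-\frac{u^2}4\Big)\le1+\frac1{4q}.$$
Discard the factors with $\sigma_i=0$, which equal $\delta_0$. Order the remaining $q'$ factors by decreasing $\sigma_i$. Their convolution is
$$p^{q'}\delta_0+\sum_{k\le q'}p^{k-1}(1-p)\,g_k,\qquad g_k=\gamma_k*\pi_{k+1}*\dots*\pi_{q'}.$$
To bound $g_k$, rescale so that $\sigma_k=1$. The estimate above and the product rule give
$$|\hat g_k(\omega)|\le Ce^{-\omega^2/2},\qquad|\hat g_k'(\omega)|\le Cq(1+|\omega|)e^{-\omega^2/2}.$$
By Cauchy–Schwarz and Plancherel, $\|g_k\|_{L_1}\le C(\|\hat g_k\|_{L_2}+\|\hat g_k'\|_{L_2})\le Cq$. Summing the geometric series finishes the proof. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Proposition 6

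**Leaving the model.** Put $V=\sum_j|b_j|$. Fix a unit $\xi$ and a class $\nu$ with lines $B_1,\dots,B_q$, and let $t_\nu=\langle\phi_\nu,\xi\rangle$. Let $z$ have independent $\mathcal N(0,q^2)$ entries. For $S\subseteq[q]$, obtain $x_S$ from $(\xi,z,t_\nu)$ by resetting $z$ to $t_\nu$ on the lines $B_i$ with $i\in S$. Define $f(S)=\mathbb EF(x_S)$.

If $S\ne\emptyset$, then $x_S\in\Sigma_0$, and $\|x_S\|\le3q^2$ except with probability $e^{-q^2/2}$. Hence $|f(S)|\le H+e^{-q^2/2}V$.

For every vector $w$,
$$\langle w,x_S\rangle=\langle w,x_{[q]}\rangle+\sum_{i\notin S}X_i,\qquad X_i=\sum_{e\in B_i}w_e(z_e-t_\nu).$$
The $X_i$ are independent Gaussians. Each has standard deviation $q\|w_{B_i}\|$ and mean at most $\sqrt q\|w_{B_i}\|$ in absolute value. Consequently, each term of $P_f(p)$ is $b_j$ times the integral of a function bounded by $1$ against a convolution as in Lemma B.2. Thus $|P_f|\le CqV$ on $|p|\le1/2$, and Lemma B.1 gives
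$$|\mathbb E_zF(\xi,z,t_\nu)|\le H':=9H+Cq2^{-D}V.\tag{5}$$

**Using monotonicity.** The function $F$ is nondecreasing in $t$. Also, $\min_\nu t_\nu\le-1/2$ and $\max_\nu t_\nu\ge1/2$. Averaging over $\xi$ uniform on the circle, we obtain
$$2H'\ge\mathbb E\big[F(\xi,z,\tfrac12)-F(\xi,z,-\tfrac12)\big]\ge2\sum_j|b_j|\Pr\big(|\langle w_j^\xi,\xi\rangle+Y_j|<|b_j|/2\big).$$
Here $w_j^\xi,w_j^z$ are the corresponding blocks of $w_j$, and $Y_j=\langle w_j^z,z\rangle+\theta_j$.

Fix $j$ with $b_j\ne0$. The variable $Y_j$ is symmetric and log-concave, with second moment at most $2q^2\Omega_j^2$. So $\Pr(|Y_j|\le u)$ is concave in $u\ge0$ and is at least $1/2$ at $u=2q\Omega_j$. For $u=\|w_j^\xi\|+|b_j|/4$, it is therefore at least $u/(4q\Omega_j)$.

Given $|Y_j|\le u$, some unit $\xi$ satisfies $|\langle w_j^\xi,\xi\rangle+Y_j|\le|b_j|/4$. The expression is $\|w_j^\xi\|$-Lipschitz in the angle, so the required event has conditional probability at least $|b_j|/(4\pi u)$. Multiplying the two bounds gives
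$$\sum_jb_j^2/\Omega_j\le16\pi qH',$$
which proves (a).

**Removing the weights.** Under the hypotheses of (b), homogeneity gives $|F|\le H$ on all of $\Sigma_0$. Restrict $F$ to the hyperplane $t=\langle\phi_\nu,\xi\rangle$. On it, use $\xi$ as coordinate block $0$ and $(z_e-t)_{e\in B_i}$ as block $i$. After merging terms,
$$F=\sum_{j\le N'}c_j\operatorname{sign}\langle u_j,\cdot\rangle,\qquad N'\le N,$$
with nonzero, pairwise nonparallel $u_j$. Let $|c_1|$ be maximal. We claim that $|c_1|\le18H$.

For $S\subseteq[q]$, let $u^S$ denote $u$ with the blocks in $S$ set to zero. Put $\chi_j(S)=\operatorname{sign}\kappa$ if $u_j^S=\kappa u_1^S\ne0$, and $\chi_j(S)=0$ if there is no such $\kappa$. Define $f(S)=\sum_jc_j\chi_j(S)$, so that $f(\emptyset)=c_1$.

For $S\ne\emptyset$, the subspace on which the blocks in $S$ vanish lies in $\Sigma_0$. If $u_1^S\neq0$, then $2f(S)$ is the jump of $F$ across a generic point of $u_1^\perp$ in this subspace. Otherwise $f(S)=0$. In both cases $|f(S)|\le H$.

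Furthermore,
$$\chi_j(S)=\sum_\kappa\operatorname{sign}(\kappa)\Big(\mathbf 1\big[(u_j-\kappa u_1)^S=0\big]-\mathbf 1\big[u_j^S=u_1^S=0\big]\Big),$$
where $\kappa$ runs over the at most $q+1$ values for which $u_j=\kappa u_1\ne0$ on some block. Each indicator is either identically zero or of the form $\mathbf 1[S\supseteq T]$, whose polynomial is $p^{|T|}$. Thus $|P_f|\le2(q+1)N|c_1|$ on the disk. When $36(q+1)N\le2^D$, Lemma B.1 proves the claim.

Estimate (5) uses only the restriction of $F$ to this hyperplane. It therefore holds with $V=18NH$, giving $H'\le CH$. The monotonicity step now proves (b). ∎

### C.2 Proof of Lemma 7

Choose the $E_i$ independently and uniformly. Give each $\ell_k$ independent centered Gaussian entries, with variance $1/m$ in the observed coordinates and $1/n$ in the others.

Since $q^2+2\le m/200$, Gaussian norm and singular value bounds show that each instance of (a) or (b) fails with probability at most $e^{-cm}$. There are at most $n^2+K+K^4=e^{o(m)}$ instances.

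For unit $w$, the variance of $\langle w,\ell_k\rangle$ is at least $1/n$. Slabs have VC dimension $O(n)$, so (F5) gives (c) with probability at least $0.9$. Hence all three properties can hold together. By (c), the $\ell_k$ span $\mathbb R^n$.

For $u,u'\in\bigcup_i\iota_i\Sigma_0$, property (a) and (2) give $\|u-u'\|\le\sqrt3\|A(u-u')\|$. Any difference of points of $\Sigma_2$ has the form $g=u-u'+\ell$, where $\ell$ combines at most four of the $\ell_k$. The second half of $Ag$ and property (b) give $\|\ell\|\le8\|Ag\|$. Therefore
$$\|g\|\le(8+9\sqrt3)\|Ag\|\le24\|Ag\|.$$
Finally, the numbers of subspaces are at most $3qdK$ and $3qdK^2$, and their dimensions are at most $q^2+4<m$. ∎

### C.3 Proof of Theorem 1

Parts (i) and (iii) follow from Theorem 4 and Lemma 7. Before proving (ii), we record two estimates that will also be used for Theorem 3.

Ignore zero rows of $W$. For a set $I$ of rows, define
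$$\mathbf F_I(x)=\sum_{j\in I}b_j\operatorname{sign}\langle w_j,x\rangle\in\mathbb R^d,\qquad\mu(I)=\sum_{j\in I}\frac{\|b_j\|^2}{\|w_j\|}.$$
We omit $I$ when it contains all rows.

Every solution $\hat x$ of $(P_\lambda)$, $\lambda\ge0$, has a subgradient $g\in\partial R(\hat x)$ whose hidden component vanishes and which satisfies $A\hat x-y=-\lambda Ag$. Suppose $Ap=A\hat x$ and $\|p-\hat x\|\le\Gamma\varepsilon$. A row with $|\langle w_j,p\rangle|>\Gamma\varepsilon\|b_j\|$ has the same strict sign at $p$ and $\hat x$. Hence
$$\|\mathbf F(p)\|\le2\sum_j\|b_j\|\,\mathbf 1\big[|\langle w_j,p\rangle|\le\Gamma\varepsilon\|b_j\|\big].\tag{6}$$

Next, let $v$ be uniform on any ball of radius $\varepsilon/2$ in $\mathbb R^m$. Its one-dimensional marginals have density at most $C\sqrt m/\varepsilon$. For $\Gamma\ge1$ and any real $\theta$, this gives
$$\Pr\big(|\theta+\langle a_j,v\rangle|\le\Gamma\varepsilon\|b_j\|\big)\le C\sqrt n\,\Gamma\frac{\|b_j\|}{\|w_j\|}.\tag{7}$$
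When $\|b_j\|\ge\|a_j\|$, the inequality is trivial.

**Reduction to $(P_0)$.** Take any $\Gamma>\Gamma_\varepsilon(N)$ with $\Gamma\geq1$. There are $h_k\in\mathcal H_N$ with $\mathcal E_0(h_k)\to0$ and $\mathcal E_\varepsilon(h_k)\le\Gamma\varepsilon$. By compactness, we may assume $W_k\to W\in\mathcal F_N$. For each $y$, choose a cluster point $h(y)$ of $h_k(y)$. By Proposition 5, $h$ is a solution map of $(P_0)$, and it satisfies $\mathcal E_\varepsilon(h)\le\Gamma\varepsilon$.

**Choosing a direction.** Set $T=\sqrt n/\varepsilon\ge K$. For every unit $w$, Lemma 7(c) gives
$$\frac1K\sum_k\min\Big\{\frac1{|\langle w,\ell_k\rangle|},T\Big\}\le1+C\int_1^T\Big(\frac{\sqrt n}u+\zeta\Big)du\le CT\zeta.$$
The last step uses $\log T/T\le\log K/K$. Consequently, some $\ell=\ell_k$ satisfies
$$\sum_j\frac{\|b_j\|^2}{\|w_j\|}\min\Big\{\frac{\|w_j\|}{|\langle w_j,\ell\rangle|},T\Big\}\le CT\zeta\mu.\tag{8}$$

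**Averaging over signals and attacks.** Let $r$ be uniform on $[-1/4,1/4]$, and let $v$ be independent and uniform on the centered ball of radius $\varepsilon/2$. For $i\le d$ and $x\in\Sigma_0$ with $\|x\|\le3q^2$, put
$$p=\frac{\iota_ix}{6q^2}+r\ell+(v,0).$$
The first two terms form a signal in the unit ball of $\Sigma_1$. Thus $\|h(Ap)-p\|\le\Gamma\varepsilon$, and (6) applies.

Averaging over $r$ bounds the probability of the $j$th event in (6) by $4\Gamma\varepsilon\|b_j\|/|\langle w_j,\ell\rangle|$. Averaging over $v$ bounds it by (7). Taking the smaller bound and using (8), we get
$$\|\mathbb E\,\mathbf F(p)\|\le H:=C\sqrt n\,\Gamma\zeta\mu .$$

Apply Proposition 6(a) to the $i$th coordinate of $\mathbb E\,\mathbf F(p)$, viewed as a function of $x$. The rows are $\iota_i^Tw_j$, and
$$\theta_j=6q^2\langle w_j,r\ell+(v,0)\rangle,\qquad\Omega_j=6q^2\|w_j\|.$$
Each column of $W$ has $\ell_1$-norm at most $\sqrt{N\beta}$. Summing over $i$ therefore gives
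$$\mu\le Cdq^3\big(H+2^{-c\sqrt q}\sqrt{N\beta}\big).$$

The frame bounds give $\mu\ge d\alpha/\sqrt\beta$. If the constant $c$ in the theorem is small enough, the hypothesis on $N$ makes the last term contribute at most $\mu/2$. It follows that
$$\Gamma\ge\frac{cK}{d\,q^3n^{3/2}\log K}\ge\frac K{n^5}$$
for large $m$. ∎

### C.4 Proof of Theorem 3

Put $\Gamma=K/n^5\geq1$, and suppose that $\mathcal E_\varepsilon(h_\varepsilon)\le\Gamma\varepsilon$ along a sequence $\varepsilon\to0$. Below, $\varepsilon$ is a sufficiently small member of this sequence.

**Bounding the shrinkage.** Let $M=\sum_j\|w_j\|$. By Lemma 7(c), the average of $R(\ell_k)$ is at least $cM/\sqrt n$. Choose $k$ attaining this bound, and let $y=A\ell_k/2$ and $\hat x=h_\varepsilon(y)$. Optimality gives
$$\lambda R(\hat x)=\langle y-A\hat x,A\hat x\rangle\le2\Gamma\varepsilon .$$
Since $\hat x\to\ell_k/2$, we obtain $\lambda M\le C\sqrt n\,\Gamma\varepsilon$.

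By Lemma 7(c) with $\theta=0$, there is $x_0=\ell_{k_0}/4$ such that the set $I=\{j:\langle w_j,x_0\rangle=0\}$ satisfies $\sum_{j\in I}\|w_j\|\le C\zeta M$. Hence
$$\lambda\sum_{j\in I}\|w_j\|\le\varepsilon/2.\tag{9}$$

**Steering the fitted measurements.** Fix $u\in\Sigma_1$. Choose $\eta>0$ so small that the signals $x^\pm=x_0\pm\eta u$ lie in the unit ball of $\Sigma_2$, and every row outside $I$ has the same strict sign at $x^\pm$ as at $x_0$. Define
$$v_0=-\lambda\sum_{j\notin I}a_j\operatorname{sign}\langle w_j,x_0\rangle .$$
For $\|\delta\|\le\varepsilon$, optimality and (9) give
$$Ah_\varepsilon(Ax^\pm+\delta)-Ax^\pm=\delta+v_0+e^\pm(\delta),\qquad\|e^\pm(\delta)\|\le\varepsilon/2 .$$
The maps $e^\pm$ are continuous, because $Ah_\varepsilon$ is the proximal map of $y\mapsto\lambda\min_{Ax=y}R(x)$.

Let $\|v-v_0\|\le\varepsilon/2$. Brouwer's theorem, applied to $\delta\mapsto v-v_0-e^\pm(\delta)$, shows that each signal admits an attack producing the displacement $v$. Thus (6) applies at both points $p^\pm=x^\pm+(v,0)$, and $\|v\|\le\Gamma\varepsilon$.

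Let $Z(u)=\{j\in I:\langle w_j,u\rangle=0\}$. For small $\varepsilon$, only rows in $Z(u)$ contribute to the right side of (6). These rows take the same value $\langle a_j,v\rangle$ at $p^+$ and $p^-$, so
$$\mathbf F(p^+)-\mathbf F(p^-)=2\mathbf F_I(u).$$
Averaging over $v$ and using (7) gives
$$\|\mathbf F_I(u)\|\le C\sqrt n\,\Gamma\,\mu(Z(u))\qquad(u\in\Sigma_1).\tag{10}$$

**Choosing a second direction.** By Lemma 7(c), some $\ell=\ell_k$ has $\mu(Z(\ell))\le C\zeta\mu(I)$. For $x\in\iota_i\Sigma_0$ and small $\eta'>0$, we have $Z(x\pm\eta'\ell)\subseteq Z(\ell)$. Moreover, $\mathbf F_I(x)$ is the average of the two values $\mathbf F_I(x\pm\eta'\ell)$. By (10),
$$\|\mathbf F_I(x)\|\le C\sqrt n\,\Gamma\zeta\mu(I).$$
Apply Proposition 6(b) to each hidden coordinate, with $\Omega_j=\|w_j\|$, and sum:
$$\mu(I)\le Cdq\sqrt n\,\Gamma\zeta\,\mu(I)\le\tfrac12\mu(I).$$
Thus $\mu(I)=0$. In other words, no row with $b_j\ne0$ vanishes at $x_0$.

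**The contradiction.** Let $x\in\iota_i\Sigma_0$ have norm at most $1/2$. For small $\eta>0$, no row with $b_j\neq0$ vanishes at $x\pm\eta x_0$. Using (6) for these signals and letting $\varepsilon\to0$ gives $\mathbf F(x\pm\eta x_0)=0$. Averaging gives $\mathbf F(x)=0$, and by homogeneity this holds on all of $\iota_i\Sigma_0$. Proposition 6(b) with $H=0$ now forces every $b_j$ to vanish. This contradicts the injectivity of $W$. ∎

### C.5 Proof of Theorem 4

For a subspace $X\subseteq\Sigma$, let $\Pi_X$ project $\mathbb R^m$ onto $(AX)^\perp$, and put $\sigma_X(y)=\|\Pi_Xy\|$. Let $T_Xy$ be the point of $X$ with $AT_Xy=y-\Pi_Xy$. Define $B_Xx$ as the hidden component of $x-T_XAx$. The linear map $B_X$ vanishes on $X$ and satisfies $B_X(0,t)=t$.

**Lemma C.1 (Realizing a decoder).** Let $\mathcal L$ be a finite family of subspaces of $\Sigma$ containing $U_1,\dots,U_J$. For each $X\in\mathcal L$, let $\Phi_X:\mathbb R^m\setminus AX\to\mathbb R^d$ be continuous, odd, and invariant under positive scaling and under translation by $AX$. Suppose that for every $y\notin A\Sigma$ there is a point $G(y)$ which satisfies (1), $AG(y)=y$, and
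$$\sum_{X\in\mathcal L}\Big(\frac{B_XG(y)}{\sigma_X(y)}-\Phi_X(y)\Big)=0.\tag{11}$$
Then, for each $0<\gamma\le1$, there is $W$ with $W^TW=\beta I$ for which all solutions of $(P_0)$ satisfy (1) with $\Gamma+\gamma$. If all $\Phi_X$ vanish, one can take $N\le(2n|\mathcal L|\Gamma\Gamma_*/\gamma)^C$.

*Proof.* Let $\eta=\gamma/(4|\mathcal L|)$. For each $X$, we construct a finite sum $R_X(u,t)$ of absolute values of linear forms on $(AX)^\perp\times\mathbb R^d$. Its subgradients in $t$ will lie within $2\eta$ of $t/\|u\|-\Phi_X(u)$ whenever
$$u\ne0,\qquad\|t\|\le(\Gamma+1)\|u\|.\tag{12}$$

*The term $t/\|u\|$.* Put $M=\sqrt{(\Gamma+1)^3/\eta}$. Under (12), the $t$-gradient of $M\|(Mu,t)\|$ is within $\eta/2$ of $t/\|u\|$. Replace the Euclidean norm by its approximation from (F2). A subgradient $g$ of this approximation at a unit vector $e$ satisfies $\|g\|\le1+\epsilon$ and $\langle g,e\rangle\ge1-\epsilon$. Hence $\|g-e\|\le\sqrt{5\epsilon}$. Taking $\epsilon=\eta^2/(20M^2)$ adds an error of at most $\eta/2$.

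*The term $-\Phi_X$.* By (F3), choose a continuous $\mathbb R^d$-valued $\psi$ such that $\int\operatorname{sign}\langle a,u\rangle\psi(a)\,da$ is uniformly within $\eta/2$ of $-\Phi_X(u)$. Partition the unit sphere of $(AX)^\perp$ into cells of diameter at most $\epsilon'$. Pick $a_k$ in cell $k$, and let $\psi_k$ be the integral of $\psi$ over that cell. Add the terms
$$\big|M'\langle a_k,u\rangle+\langle\psi_k,t\rangle\big|.$$
Suppose (12) holds and $|\langle a_k,u\rangle|>\epsilon'\|u\|$. For large $M'$, the $t$-gradient of the $k$th term is then exactly the contribution of its cell to the integral. The other cells lie in a band whose measure tends to zero with $\epsilon'$, uniformly in $u$. For small $\epsilon'$, they add an error of at most $\eta/2$.

*Making the frame tight.* Write $\sum_XR_X(\Pi_XAx,B_Xx)=\|W_0x\|_1$, and let $Q=\lceil n\|W_0\|^2/\eta^2\rceil$. Replace each row $w$ by $Q$ copies of $w/Q$, which preserves the $\ell_1$ objective. Append the $n$ rows of
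$$\big(\eta^2I/n-W_0^TW_0/Q\big)^{1/2}.$$
They add an $\eta$-Lipschitz term to the objective and make the Gram matrix $\eta^2I/n$. A final rescaling gives $W^TW=\beta I$ without changing the minimizers. If all $\Phi_X$ vanish, we omit the second group of terms. Then $\|W_0\|\le2|\mathcal L|M(M+1+\Gamma_*)$, and the bound on $N$ follows.

*Locating the minimizers.* Fix $y\notin A\Sigma$, and put $\sigma=\min_X\sigma_X(y)=\operatorname{dist}(y,A\Sigma)$. Consider $x'$ with $Ax'=y$ and $\|x'-G(y)\|=\gamma\sigma$. We have
$$\|B_Xx'\|\le\|x'-T_Xy\|\le(\Gamma+1)\sigma_X(y),$$
so (12) holds for every $X$. By (11), the hidden component of every subgradient at $x'$, before rescaling, is within $(2|\mathcal L|+1)\eta<\gamma$ of
$$\Big(\sum_X\frac1{\sigma_X(y)}\Big)\big(x'-G(y)\big).$$
This vector has norm at least $\gamma$. The objective therefore increases outward at every point of the sphere. By convexity, all minimizers lie within $\gamma\sigma$ of $G(y)$.

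This proves (1) with $\Gamma+\gamma$ outside $A\Sigma$. Since $A\Sigma$ is nowhere dense, (F4) extends it to all $y$. ∎

**Part (a).** Take $\mathcal L=\{U_1,\dots,U_J\}$ and $\Phi_X=0$. Equation (11) makes the hidden component of $G(y)$ a weighted average of those of the $T_Xy$, with weights proportional to $1/\sigma_X(y)$.

For $x\in\Sigma$, put $e=\|y-Ax\|$. Then $\|T_Xy-x\|\le\Gamma_*(e+\sigma_X(y))$. The weighted average of the $\sigma_X(y)$ equals $J/\sum_X\sigma_X(y)^{-1}$, which is at most $Je$. Hence $\|G(y)-x\|\le(J+2)\Gamma_*e$. Apply Lemma C.1 with $\gamma=1\le\Gamma_*$.

**Part (b).** Fix $\Gamma>\Gamma_*$. Let $\mathcal L$ consist of all intersections of nonempty subfamilies of the $U_i$. For $X\in\mathcal L$, define
$$\Sigma_X=\bigcup_{U_i\supseteq X}U_i,\qquad\mathcal C_X(y)=\big\{x':Ax'=y,\ \ \|x'-x\|\le\Gamma\|y-Ax\|\ \ \forall x\in\Sigma_X\big\}.$$

*A decoder for each $X$.* The model $\Sigma$ is the graph of a $\sqrt{\Gamma_*^2-1}$-Lipschitz map. Kirszbraun's theorem therefore gives a point satisfying all these constraints with $\Gamma_*$ in place of $\Gamma$. For $y\notin A\Sigma_X$, the set $\mathcal C_X(y)$ is thus a convex body in the fiber $\{Ax'=y\}$. For $y\in A\Sigma_X$, it is a single point. Let $G_X(y)$ be its centroid.

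The map $G_X$ is continuous. On $A\Sigma_X$, this follows from the defining constraints. Elsewhere, $\mathcal C_X(y)$ is a locally uniformly bounded sublevel set of
$$\sup_{x\in\Sigma_X}\frac{\|(y,t)-x\|}{\|y-Ax\|}.$$
This function is jointly continuous and convex in $t$, and the level $\Gamma$ is strictly above its minimum. So the indicator functions of these sets converge almost everywhere as $y$ converges, and their centroids converge too. By symmetry, $G_X$ is odd and positively homogeneous, and $G_X(y+Au)=G_X(y)+u$ for $u\in X$.

*Local agreement.* Let $x_0\in\Sigma_X\setminus X$, and let $X'$ be the intersection of all $U_i$ containing $X$ and $x_0$. We claim that $G_X=G_{X'}$ near $Ax_0$.

Clearly $\mathcal C_X(y)\subseteq\mathcal C_{X'}(y)$. Conversely, take $x'\in\mathcal C_{X'}(y)$ and $x\in\Sigma_X\setminus\Sigma_{X'}$, and put $e=\|y-Ax_0\|$. Then
$$\|x'-x\|\le\Gamma e+\Gamma_*\big(e+\|y-Ax\|\big).$$
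The point $x$ lies in a subspace $U_i$ that misses $x_0$. Hence $\|y-Ax\|$ is bounded below, uniformly in $x$, as $e\to0$. For small $e$, the right side is at most $\Gamma\|y-Ax\|$. This proves the claim.

*Constructing the $\Phi_X$.* Proceed from larger subspaces to smaller ones. Outside $A\Sigma_X$, define $\Phi_X$ by
$$\sum_{Y\in\mathcal L,\ Y\supseteq X}\Big(\frac{B_YG_X}{\sigma_Y}-\Phi_Y\Big)=0.\tag{13}$$
It is continuous there and inherits the required symmetries.

Near $Ax_0$ as above, subtract the identity (13) for $X'$ from the one for $X$. By local agreement, only terms with $Y\not\supseteq X'$ remain. Such a $Y$ does not contain $x_0$, so $\sigma_Y(Ax_0)>0$. Every remaining term other than $\Phi_X$ is therefore continuous near $Ax_0$, by induction. Thus $\Phi_X$ extends continuously to $\mathbb R^m\setminus AX$.

For $X=\bigcap_iU_i$, we have $\Sigma_X=\Sigma$, and (13) is (11). Lemma C.1 gives the constant $\Gamma+\gamma$, which can be arbitrarily close to $\Gamma_*$.

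**Finite networks.** In either case, pad $W$ with zero rows to reach $N'$, and let $\lambda\to0$ and $L\to\infty$. The set of admissible signals and attacks is compact. Proposition 5(a) and (1) then give $\limsup\mathcal E_\varepsilon(h)\le\Gamma\varepsilon$ for every $\varepsilon\ge0$. In particular, the clean error tends to zero, and $\Gamma_\varepsilon(N')\le\Gamma$. ∎
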